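# AUDITMIX: CERTIFIED SURROGATE REWARDS REDUCE REGRET UNDER AGGREGATE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that receives one label per episode pays for credit assignment. With $d$ state–action pairs, horizon $H$ and label noise $\sigma$, learning the reward can cost $\sigma\sqrt{HdK}$ regret over $K$ episodes. Surrogate reward models ought to lower this cost, but the guarantee of TrustMix shows only that mixing them keeps regret sublinear. We give an algorithm that retains the minimax rate for arbitrary surrogates and beats it when they are locally accurate. It knows neither the transitions nor the quality of the surrogates. If $k$ surrogate pieces reproduce the reward, $H$ is replaced by $k$. Under a holding condition and a separation condition, $H$ is instead replaced by the expected number of steps per episode on which every surrogate is wrong, even if they are wrong on a constant fraction of all pairs. Lower bounds match both rates up to logarithmic factors and additive terms. The algorithm is not computationally efficient.

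## 1 INTRODUCTION

A tutor learns how a month of lessons went from one exam, and a retailer learns how a month of pricing went from one revenue figure. Before such a label can guide behavior, it must be divided among the steps that produced it. Experts, structural models and language models can all propose a division. Their proposals are right in some situations and wrong in others, and the learner is not told which.

Much is known about learning without such proposals. Efroni et al. (2021) estimate rewards from trajectory sums by least squares, and Du et al. (2025) and Liu et al. (2026) treat labels on segments. Zhang et al. (2025) reach the asymptotically optimal regret $\widetilde O(\sqrt{SAH^3K})$ for stochastic trajectory feedback. For adversarial losses, Lancewicki & Mansour (2025) prove the rate $\widetilde\Theta(H^2\sqrt{SAK})$ with known transitions, and Levy et al. (2026) obtain $\sqrt S$ dependence with unknown ones. None of these bounds improves when a reward model is supplied. The closest work, TrustMix (Anonymous, 2026), blends surrogates with a ridge reference at each pair. Its Theorem 1 gives $\sqrt K$ regret against stationary policies when every action has a self-loop. That bound is the same for perfect and for useless surrogates.

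Safety and acceleration can conflict. In multi-armed bandits, beating the minimax rate for a favored arm forces a worse rate elsewhere (Lattimore, 2015). Cutkosky et al. (2022) escape this conflict for linear bandits on the unit ball. For $k$-sparse linear bandits with adversarial action sets, Abbasi-Yadkori et al. (2012) obtain $\sqrt{kdK}$ when $k$ is known, and Jin et al. (2024) obtain $k\sqrt{dK}$ when it is not. An MDP raises further obstacles. The learner can replay a policy but not a trajectory, and it does not know a policy's expected visit counts. Moreover, a surrogate that errs rarely along each trajectory may err at a constant fraction of all pairs, where sparsity gives nothing.

Our method, AuditMix, exploits the fact that checking a reward table is cheaper than learning one. It fits a mixture of surrogates and measures the mixture's error by replaying policies a random number of times. A reference model corrects the labels, so transition error affects this measurement only at second order. The mixture is used only when its certified error is below the reference's.

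We prove three results. Theorem 1 removes the holding condition from the TrustMix guarantee, allows stage-dependent comparators, reaches the minimax rate, and improves on that rate for accurate surrogates. Theorem 2 shows that with the holding condition, regret depends on how often the surrogates fail along a trajectory. Theorem 3 gives matching lower bounds. We know of no earlier aggregate-feedback guarantee that is both minimax-safe and accelerated by unverified reward models.

## 2 PROBLEM SETUP

The MDP has $S$ states, $A$ actions and $d=SA$ pairs. Its initial distribution is known. Its stationary kernel $P$ and reward table $r^\star\in\mathbb R^d$ are unknown. In each of $K$ episodes the learner selects a policy and observes a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Write $j_h=(s_h,a_h)$, and let $x=x(\tau)\in\mathbb R^d$ count the visits to each pair. The only reward information is
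$$y=x^\top r^\star+\varepsilon,$$
where the noise has sub-Gaussian scale $\sigma$. If an episode has $L$ labeled segments, we add their labels, which multiplies $\sigma$ by $\sqrt L$.

Policies come from an arbitrary class $\Pi$ of deterministic Markov policies. Define
$$J(\pi)=\mathbb E_\pi[x^\top r^\star],\qquad \Delta(\pi)=\max_{\pi'\in\Pi}J(\pi')-J(\pi).$$
The regret $\mathrm{Reg}(K)$ is the sum of $\Delta$ over the policies played.

The learner knows $\sigma$ and two further bounds.

- $V$ bounds the absolute total reward of every feasible path of at most $H$ steps, from any state. If $|r^\star_j|\le r_{\max}$, then $V=Hr_{\max}$ is valid.
- $g$ bounds the gap between the best Markov policy and the best policy in $\Pi$. We have $g=0$ for the class of all deterministic Markov policies, and $g=2V$ is always valid.

We assume $\sigma\ge V/\sqrt H$. Raising a smaller $\sigma$ to this level adds only $\widetilde O(V\sqrt{dK})$ to Theorem 1, a term already present there.

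Surrogate knowledge is a finite nonempty *dictionary* $\mathcal D\subset\mathbb R^d$. It may contain fixed reward tables, the features of linear surrogates, and their restrictions to regions of the state–action space. It may also contain coordinate vectors, which repair single pairs. Let $k(f)$ be the least number of elements of $\mathcal D$ whose span contains $f$, or $\infty$ if there is no such set. The complexity and bias of $f$ are
$$\kappa(f)=k(f)\log(2|\mathcal D|),\qquad \zeta(f)=\max_{\pi\in\Pi}\mathbb E_\pi|x^\top(f-r^\star)|.$$
For example, trusting a different table in each of $k$ regions gives $k(f)\le k$.

## 3 METHOD

AuditMix runs in phases of size $n=2d,4d,8d,\dots$. It maintains a set of *active* policies, initially $\Pi$, and each phase uses fresh data. For a failure probability $\delta$, set
$$\ell=c_0\log(2dHK/\delta),\qquad \lambda=(S+H)\ell,\qquad q=c_1\lambda d\ell/n,$$
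where $c_0,\dots,c_3$ are absolute constants fixed by the proofs. A *ridge fit* to a set of episodes has Gram matrix $\Lambda=(dH)^{-1}I+\sum xx^\top$ and estimate $\Lambda^{-1}\sum xy$.

### 3.1 Reference Model

**Step 1: cover the active policies.** Before episode $t=1,\dots,n$ of this step, compute the counts $N_t$, Gram matrix $\Lambda_t$ and empirical kernel $\widehat P_t$ from the step's earlier episodes. The kernel is arbitrary at unvisited pairs. With $1/0=\infty$, put
$$u_t(\tau)=\min\Big\{1,\ \lambda\|x\|^2_{\Lambda_t^{-1}}+\lambda\sum_{h=1}^H\frac1{N_t(j_h)}\Big\}.$$
Play an active policy that maximizes the expectation of $u_t$ under $\widehat P_t$.

We drop the index $t$ for the values after all $n$ episodes, and write $\widehat{\mathbb E}_\pi$ for expectation under $\widehat P$. The reference $\tilde r$ is the ridge fit to these episodes. Define
$$\mathcal T=\{\tau:u(\tau)<1\},\qquad \phi_\pi=\widehat{\mathbb E}_\pi[\mathbf 1_{\mathcal T}\,x].$$
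A number $w$ *certifies* a table $r$ if $|\phi_\pi^\top(r-r^\star)|\le w$ for every active $\pi$. The reference receives the certificate $w_0=\sigma\sqrt{H\ell q/\lambda}$. Trajectory-wise reward intervals combined with policy elimination are due to Zhang et al. (2025).

### 3.2 Fitting and Auditing a Mixture

**Step 2: fit.** Choose active $\pi_1,\dots,\pi_n$, with repetition, to maximize $\det\sum_i\phi_{\pi_i}\phi_{\pi_i}^\top$ on the span of the active features. Write $\phi_i=\phi_{\pi_i}$, and let $\Phi$ have rows $\phi_i^\top$. An episode of $\pi_i$ yields the *corrected label*
$$z=\phi_i^\top\tilde r+\mathbf 1_{\mathcal T}(\tau)\,(y-x^\top\tilde r),$$
a doubly robust construction in the sense of Dudík et al. (2011). Play each $\pi_i$ once, collect the corrected labels in $\mathbf z$, and compute
$$\hat f\in\arg\min_f\ \|\mathbf z-\Phi f\|^2+c_3\sigma^2\kappa(f).$$

**Step 3: audit.** Draw independent $m_i\in\{1,\dots,n\}$ with $\Pr(m_i\ge t)=1/t$ for $t=1,\dots,n$. Play $\pi_i$ another $m_i$ times, and let $\bar z_i$ average these corrected labels. For $\hat e\in\mathbb R^n$ and $b>0$, define
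$$T=\sum_{i:\ m_i\hat e_i^2\ge4b^2}\max\{\hat e_i^2,b^2\},\qquad \mathrm{Aud}(\hat e,b)=\sqrt{90d\,(T+b^2\ell)/n}.$$
The mixture $\hat f$ receives the certificate
$$w_1=\mathrm{Aud}(\bar{\mathbf z}-\Phi\hat f,\ b_1),\qquad b_1=\sigma\sqrt\ell+2\sigma q\sqrt n.$$

**Proposition 1 (Accuracy of the audit).** *Fix $v\in\mathbb R^d$ and $b>0$ before the $m_i$ are drawn. With probability at least $1-2e^{-\ell}$, every $\hat e$ with $|\hat e_i-\phi_i^\top v|\le b/\sqrt{m_i}$ for all $i$ satisfies*
$$\max_{\pi\text{ active}}|\phi_\pi^\top v|\le \mathrm{Aud}(\hat e,b)\le27\sqrt{d/n}\,\big(\|\Phi v\|+b\sqrt\ell\big).$$

The random replication adapts precision sampling (Andoni et al., 2011). Cutkosky et al. (2022) and Maiti et al. (2026) also replay random actions, to estimate a norm on the unit ball.

**Step 4: eliminate.** Take the table $r$ with the smallest certificate $w$, and set
$$w_P=c_2\big(V\sqrt{\ell q/\lambda}+\sqrt{Vgq}+HVq\big).$$
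Keep the active policies whose score $\phi_\pi^\top r$ is within $2(w+w_P)$ of the best active score.

### 3.3 Pairwise Trust

This optional extension adds a third candidate to Step 4. Its inputs are surrogate tables $f^1,\dots,f^M$ and a holding probability $p$. A set used as a subscript zeroes all coordinates outside that set.

**Selection.** Open each phase with two *probes*. Each probe is a separate run of Step 1, over all of $\Pi$, for $n'=\lceil\sqrt{dn}\rceil$ episodes. Let $(r',\Lambda')$ be the ridge fit to the first probe. At each pair $j$, let $\bar f_j$ be the surrogate value closest to $r'_j$. Distrust the pairs in
$$\widehat U=\Big\{j:\ |\bar f_j-r'_j|>\sigma\sqrt{\ell(\Lambda'^{-1})_{jj}}+\sigma/\sqrt n\Big\},$$
and put $\widehat D=\max_{\pi\text{ active}}\sum_{j\in\widehat U}\phi_\pi(j)$. Let $(r^{(0)},\Gamma_0)$ be the ridge fit to the second probe and Step 1 together. The new candidate is
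$$r^{\mathrm{loc}}=\bar f_{\widehat U^c}+r^{(0)}_{\widehat U}.$$

**Auditing the trusted part.** Estimation errors on $\widehat U$ would swamp the audit. We therefore remove that part of each policy's return using the policy's own replays. Let $(r^{(i)},\Gamma_i)$ be the ridge fit to the second probe and the $m_i$ replays of $\pi_i$. Set
$$\hat e_i=\bar z_i-\phi_i^\top\big(\bar f_{\widehat U^c}+r^{(i)}_{\widehat U}\big),\qquad b_2=b_1+\sigma\sqrt{8\ell\widehat D/p}.$$
Check whether
$$m_i\,\|(\phi_i)_{\widehat U}\|^2_{\Gamma_i^{-1}}\le 8\widehat D/p\quad\text{for all }i. \tag{1}$$
If the check fails, set $w_2=\infty$. Otherwise $r^{\mathrm{loc}}$ receives the certificate
$$w_2=\mathrm{Aud}(\hat e,b_2)+\max_{\pi\text{ active}}\sum_{j\in\widehat U}\phi_\pi(j)\,\sigma\sqrt{\ell(\Gamma_0^{-1})_{jj}}.$$

## 4 THEORETICAL ANALYSIS

We first bound regret for an arbitrary dictionary, then for surrogates whose reliability varies pair by pair, and finally show what cannot be improved. Appendix A contains the proofs. The notation $\widetilde O$ hides absolute constants and powers of $\ell$.

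**Assumption 1 (Label noise).** *Given the past and the current trajectory, $\mathbb E\,e^{t\varepsilon}\le e^{t^2\sigma^2/2}$ for all real $t$.*

The cost of the unknown transitions will be
$$R_P=V\sqrt{dK}+\sqrt{Vg(S+H)dK}+HV(S+H)d.$$

**Theorem 1 (Safety and acceleration).** *Under Assumption 1, AuditMix, with or without Section 3.3, satisfies the following with probability at least $1-\delta$. For an arbitrary dictionary,*
$$\mathrm{Reg}(K)\le\widetilde O\big(R_P+\sigma\sqrt{HdK}\big). \tag{2}$$
*Simultaneously, for every $f\in[-V,V]^d$,*
$$\mathrm{Reg}(K)\le\widetilde O\Big(R_P+\sigma\sqrt{(1+\kappa(f))\,dK}+\sqrt d\,\zeta(f)K+(\sigma+HV)(S+H)d^{3/2}\Big). \tag{3}$$

**Interpretation.** For episodes of length $H$, one label per episode and a unit ridge penalty, the TrustMix bound is at least of order
$$(\sigma+r_{\max})H\sqrt{Qd/p}\,\big(\sqrt{HdK}+H^3Sd\big)+Hr_{\max}\sqrt{SHdK},$$
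where $Q\ge1$ depends on the surrogate features. Apply (2) to the same stationary class, with $V=Hr_{\max}$ and $g=2V$. The label term shrinks by a factor $H\sqrt{Qd/p}$, no other term grows, and no holding condition is needed.

Inequality (3) goes below the minimax rate. Take all deterministic Markov policies and $\sigma=V=1$, the scale of a success label. The leading term falls from $\sqrt{HdK}$ to $\sqrt{(1+\kappa(r^\star))dK}$. If a few dictionary elements suffice, this is the rate of a learner that is *given* the reward.

For stage-dependent models, putting the stage into the state gives $d=SAH$. With $V=H$, the leading term of (2) is then $\sqrt{SAH^3K}$ for $\sigma=\sqrt H$, as in Zhang et al. (2025), and $H^2\sqrt{SAK}$ for $\sigma=H$. In the second case one correct surrogate reduces it to $H^{3/2}\sqrt{SAK}$.

Each phase is analyzed conditionally on its past, so the dictionary may be rebuilt between phases. The phase-wise bound (10) then covers neural fits, revised language-model tables and the output of TrustMix itself.

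**Surrogates that fail at many pairs.** Inequality (3) charges for every repaired pair. The structural assumption of TrustMix lets us charge only for the failures met within an episode.

**Assumption 2 (Holding).** *The policies in $\Pi$ are stationary, and $P(s\mid s,a)\ge p$ at every pair, for a known $p\in(0,1)$.*

Call a pair *reachable* if some policy in $\Pi$ visits it with positive probability. Let $\rho>0$ be such that each reachable pair is visited with probability at least $\rho$ by some policy in $\Pi$.

**Theorem 2 (Regret with pairwise trust).** *Let Assumptions 1 and 2 hold. Suppose that, for some $0\le\beta<\gamma$, the absolute error of each table $f^1,\dots,f^M$ at each pair is either at most $\beta$ or at least $\gamma$. Let $U$ be the set of pairs at which all $M$ errors are at least $\gamma$, and put*
$$D=\max_{\pi\in\Pi}\mathbb E_\pi\,\#\{h:j_h\in U\}.$$
*With probability at least $1-\delta$, AuditMix with Section 3.3 satisfies (2), (3) and*
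$$\mathrm{Reg}(K)\le\widetilde O\Big(R_P+\sigma\sqrt{(1+D)\,dK/p}+H\sqrt d\,\beta K+B\Big), \tag{4}$$
*where $B=\dfrac{\sigma d\sqrt H}{p\rho}\big(H(S+H)d+\sigma^2/\gamma^2\big)$.*

**Interpretation.** The algorithm is not told $U$, $D$, $\beta$, $\gamma$ or $\rho$. The bound does not involve $M$, the size of $U$, or the pattern of which surrogate is right where. If the separation condition is false, (2) and (3) still hold.

**Theorem 3 (Lower bounds).** *Let $A\ge2$, $1\le k\le S/8$, $H\ge16k\log_2S$ and $K\ge d\max\{1,H^2\sigma^2/V^2\}$. The following two families have Gaussian label noise, holding probability $1/2$, $|r^\star_j|\le V/H$, $\rho\ge3/4$, and a stationary optimal policy.*

1. *In the first, $P$ is known. The reward has $k$ nonzero entries, all equal to a known $\epsilon>0$. They lie in a known set $U$ of at least $d/8$ pairs, which every policy visits at most $2k$ times in expectation. Every algorithm has worst-case expected regret $\Omega(\sigma\sqrt{kdK})$.*
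2. *In the second, $r^\star$ is known. Every algorithm has worst-case expected regret $\Omega(V\sqrt{dK})$.*

**Interpretation.** Take $g=0$ and disregard logarithms. The largest admissible $k$ shows that the leading terms of (2) are minimax when $S\ge H$. A dictionary containing the coordinate vectors and the table of part 2 shows that (3) is tight for each admissible $k$. The single surrogate equal to $-V$ on $U$ and zero elsewhere shows that (4) is tight in $D$.

Some separation is also necessary in Theorem 2. In part 1, one of the two constant tables $0$ and $\epsilon$ is exact at every pair, so $D=0$, yet the lower bound still applies.

## 5 LIMITATIONS

AuditMix is a different algorithm from TrustMix, and its optimizations take exponential time. We treat additive labels and episodes of equal length, whereas the TrustMix theorem allows lengths to vary. The additive terms in (3) and (4) are large, so these bounds do not explain gains very early in learning. Bias is amplified by $\sqrt d$, as in misspecified linear bandits (Lattimore et al., 2020). We do not show that this factor, or the dependence on $g$ and $p$, is necessary. The lower bounds are worst-case over surrogates. We report no experiments.

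## 6 CONCLUSION

Unverified reward models can lower the cost of credit assignment without weakening the minimax guarantee. Once a mixture's error is certified, the horizon in the label term gives way to the number of surrogate pieces needed, or to the number of steps on which the surrogates fail.

## A PROOFS

### A.1 Conventions and ridge concentration

We may assume $K\ge2d$, since otherwise the regret is at most $4Vd$. For the analysis, let the last phase run to its end, so that $n\le2K$ in every phase.

The letter $c$ denotes absolute constants. *With high probability* means with failure probability at most $(2dHK)^ce^{-\ell/c}$, conditionally on the history before the phase. We use polynomially many such events, so for large $c_0$ they all hold with probability at least $1-\delta$.

Let $Z_t\in[0,C]$ be adapted, with conditional means $\bar Z_t$. Each of the inequalities
$$\tfrac12\sum_t\bar Z_t-C\ell\ \le\ \sum_tZ_t\ \le\ 2\sum_t\bar Z_t+C\ell \tag{5}$$
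fails with probability at most $e^{-\ell}$. This follows from Markov's inequality and the bounds $e^{-a}\le1-a/2$ and $e^a\le1+2a$ on $[0,1]$. Since $\mathbb Em_i\le1+\log n$, (5) shows that a phase has $O(n\ell)$ episodes with high probability.

**Lemma 1 (Ridge intervals).** *Let $(\hat r,\Gamma)$ be one of the ridge fits of a phase. Let $a\in\mathbb R^d$ be determined by the phase's trajectories and by data preceding the fitted episodes. With high probability,*
$$|a^\top(\hat r-r^\star)|\le\sigma\sqrt\ell\,\|a\|_{\Gamma^{-1}}.$$
*Also with high probability, $|x^\top(\tilde r-r^\star)|\le\sigma\sqrt{H\ell}\,\|x\|_{\Lambda^{-1}}$ for all count vectors $x$.*

*Proof.* No policy choice within a phase uses that phase's labels. Given the past and the current trajectory, the current noise is therefore independent of the phase's later trajectories and random draws. Hence Assumption 1 remains valid after conditioning on all of them. Write
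$$a^\top(\hat r-r^\star)=\sum_t(a^\top\Gamma^{-1}x_t)\varepsilon_t-(dH)^{-1}a^\top\Gamma^{-1}r^\star.$$
The sum is conditionally sub-Gaussian with variance proxy at most $\sigma^2\|a\|_{\Gamma^{-1}}^2$. Since $\|r^\star\|\le V\sqrt d$, the last term has absolute value at most $(V/\sqrt H)\|a\|_{\Gamma^{-1}}\le\sigma\|a\|_{\Gamma^{-1}}$.

The error thus exceeds $\sigma(1+\sqrt{2s})\|a\|_{\Gamma^{-1}}$ with probability at most $2e^{-s}$. Take $s=\ell/8$ for the first claim. For the second, take $s=H\ell/8$ and a union bound over at most $d^H$ count vectors. ∎

### A.2 Coverage and change of measure

Fix a policy. Let $\mathbb P$ and $\widehat{\mathbb P}$ be its trajectory laws under the true and an empirical kernel, and put
$$\mathsf h^2=\sum_\tau\Big(\sqrt{\mathbb P(\tau)}-\sqrt{\widehat{\mathbb P}(\tau)}\Big)^2.$$
For $|F|\le C$, the triangle inequality in $\ell_2$ gives $\big|(\widehat{\mathbb E}|F|)^{1/2}-(\mathbb E|F|)^{1/2}\big|\le\sqrt C\,\mathsf h$. Together with Cauchy–Schwarz, this yields
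$$\widehat{\mathbb E}|F|\le2\mathbb E|F|+2C\mathsf h^2, \tag{6}$$
$$|\widehat{\mathbb E}F-\mathbb EF|\le\mathsf h\Big(\sqrt{\mathbb EF^2}+\sqrt{\widehat{\mathbb E}F^2}\Big)\le2\mathsf h\sqrt{\mathbb EF^2}+C\mathsf h^2. \tag{7}$$

**Lemma 2 (Coverage).** *With high probability, after Step 1 every active policy satisfies*
$$\max\{\mathbb E_\pi u,\ \widehat{\mathbb E}_\pi u,\ \mathsf h^2\}\le q.$$
*The same holds for each probe, over all of $\Pi$ and with $n'$ in place of $n$.*

*Proof.* The empirical law $\widehat Q$ of $N$ independent draws from a law $Q$ on $S$ points satisfies
$$\Pr\big(\mathrm{KL}(\widehat Q\|Q)>a\big)\le(N+1)^Se^{-Na}$$
(Cover & Thomas, 2006, Theorem 11.2.1). Apply this to the successive transitions from each pair, at each sample size. Jensen's inequality gives $1-\sum\sqrt{Q\widehat Q}\le\mathrm{KL}(\widehat Q\|Q)/2$. So with high probability, for all $t$ and $j$,
$$\eta_t(j):=1-\sum_{s'}\sqrt{P(s'\mid j)\widehat P_t(s'\mid j)}\le\lambda/N_t(j).$$

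We next prove a truncated form of Hellinger subadditivity (compare Foster et al., 2024). Fix $t$ and a policy, and give each trajectory prefix $\omega$ the mass $(\mathbb P(\omega)\widehat{\mathbb P}(\omega))^{1/2}$. The initial mass is one. Extending a prefix that ends at pair $j$ loses a fraction $\eta_t(j)$ of its mass, and the total loss is $\mathsf h^2/2$.

Call a prefix *early* if the sum of $\eta_t$ over its pairs is below one. Call it *critical* if it is the first prefix that is not early. The loss at and after a critical prefix is at most that prefix's mass. Weight each early prefix by $\eta_t$ of its last pair, and each critical prefix by one. The weights along any trajectory $\tau$ then sum to at most $2u_t(\tau)$, so Cauchy–Schwarz gives
$$\mathsf h^2/2\le2\sqrt{\mathbb Eu_t\cdot\widehat{\mathbb E}u_t}.$$
Let $a_1\le a_2$ be the square roots of these two expectations. Then $a_2-a_1\le\mathsf h\le2\sqrt{a_1a_2}$, which forces $a_2\le6a_1$. Therefore
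$$\max\{\mathbb Eu_t,\widehat{\mathbb E}u_t,\mathsf h^2\}\le36\min\{\mathbb Eu_t,\widehat{\mathbb E}u_t\}. \tag{8}$$

Let $\pi^t$ be the policy played in episode $t$, and $\tau_t$ its trajectory. The functions $u_t$ decrease with $t$. Using (8), the greedy choice, (8) again and then (5), we get for every active $\pi$
$$n\,\mathbb E_\pi u\le\sum_t\mathbb E_\pi u_t\le36^2\sum_t\mathbb E_{\pi^t}u_t\le c\Big(\sum_tu_t(\tau_t)+\ell\Big).$$
Since $\min\{1,a\}\le2\log(1+a)$, telescoping the determinants and the counts gives
$$\sum_t\min\{1,\|x_t\|^2_{\Lambda_t^{-1}}\}\le2d\log(1+nH^3),\qquad \sum_{t:\,x_t(j)>0}\min\Big\{1,\frac{x_t(j)}{N_t(j)}\Big\}\le1+2\log(nH).$$
Thus $\sum_tu_t(\tau_t)\le c\lambda d\ell$. Apply (8) at $t=n+1$ and choose $c_1$ large. The proof for a probe is identical. ∎

### A.3 Transition error

The next lemma compares each policy with the optimal value function, a device also used by Zhang et al. (2022; 2025).

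**Lemma 3.** *With high probability, every active $\pi$ satisfies $|\phi_\pi^\top r^\star-J(\pi)|\le\Delta(\pi)/2+w_P$.*

*Proof.* Let $V^\star_h$ be the optimal values over all Markov policies, with $V^\star_{H+1}=0$. Put
$$G_h=V_h^\star(s_h)-r^\star_{j_h}-PV^\star_{h+1}(j_h)\in[0,2V],\qquad G=\sum_hG_h.$$
Every sequence of states and actions satisfies
$$x^\top r^\star=V_1^\star(s_1)-G+\sum_h\big(V^\star_{h+1}(s_{h+1})-PV^\star_{h+1}(j_h)\big). \tag{9}$$
Let $Y=\sum_h|(\widehat P-P)V^\star_{h+1}(j_h)|\le2HV$. Take expectations of (9) under both kernels. Since $|x^\top r^\star|\le HV$ and $\widehat{\mathbb P}(\mathcal T^c)\le q$,
$$|\phi_\pi^\top r^\star-J(\pi)|\le HVq+|\widehat{\mathbb E}G-\mathbb EG|+\widehat{\mathbb E}Y.$$

*The term in $G$.* Given the path up to $s_h$, the mean of $\sum_{h'\ge h}G_{h'}$ is $V_h^\star(s_h)-V_h^\pi(s_h)\le2V$. Hence $\mathbb EG^2\le4V\,\mathbb EG$. Also $\mathbb EG\le\min\{2V,\Delta(\pi)+g\}$. By (7),
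$$|\widehat{\mathbb E}G-\mathbb EG|\le4\sqrt{qV(\Delta(\pi)+g)}+2HVq\le\Delta(\pi)/2+4\sqrt{Vgq}+10HVq.$$

*The term in $Y$.* Let $v_h(j)$ be the variance of $V^\star_{h+1}$ under $P(\cdot\mid j)$. By Bernstein's inequality, with high probability all $h$ and all visited $j$ satisfy
$$|(\widehat P-P)V^\star_{h+1}(j)|\le\sqrt{\ell v_h(j)/N(j)}+V\ell/N(j).$$
On $\mathcal T$ we have $\sum_h1/N(j_h)\le u/\lambda$, and off $\mathcal T$ we have $u=1$. In both cases
$$Y\le\Big(\frac{\ell u}{\lambda}\sum_hv_h(j_h)\Big)^{1/2}+2HVu.$$
The sum in (9) has orthogonal increments under $P$, so
$$\mathbb E\sum_hv_h(j_h)=\mathbb E\big(x^\top r^\star-V_1^\star(s_1)+G\big)^2\le8V^2+2\mathbb EG^2\le24V^2.$$
Cauchy–Schwarz gives $\mathbb EY\le5V\sqrt{\ell q/\lambda}+2HVq$, and (6) gives $\widehat{\mathbb E}Y\le2\mathbb EY+4HVq$. Choose $c_2$ large. ∎

### A.4 Proof of Proposition 1

*The design.* We use the exchange argument for D-optimal designs (Madan et al., 2019). Work on the span of the active features, which we may assume is nonzero. Let $\Sigma=\Phi^\top\Phi$ and $\Sigma'=\Sigma+\phi_\pi\phi_\pi^\top$. Deleting one vector $a$ from these $n+1$ vectors multiplies $\det\Sigma'$ by $1-a^\top\Sigma'^{-1}a$.

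By maximality of $\det\Sigma$, the leverage $s=\phi_\pi^\top\Sigma'^{-1}\phi_\pi$ is the smallest of the $n+1$ leverages. These sum to at most $d$, so $s\le d/n\le1/2$ and $\phi_\pi^\top\Sigma^{-1}\phi_\pi=s/(1-s)\le2d/n$. With $e=\Phi v$, it follows that
$$(\phi_\pi^\top v)^2\le(2d/n)\|e\|^2.$$

*Lower bound on $T$.* Call $i$ *flagged* if it appears in the sum defining $T$. If $m_ie_i^2\ge9b^2$, then $i$ is flagged and $|\hat e_i|\ge2|e_i|/3$. Divide the indices into three groups.

- An index with $e_i^2\ge9b^2$ always contributes at least $4e_i^2/9$ to $T$.
- The indices with $e_i^2<9b^2/n$ have $\sum e_i^2\le9b^2$.
- Each remaining index satisfies $m_ie_i^2\ge9b^2$ independently, with probability at least $e_i^2/(18b^2)$. By (5), at least $\sum e_i^2/(36b^2)-\ell$ of them do so, where the sum is over this group. Each then contributes at least $b^2$.

Adding the three groups gives $\|e\|^2\le45(T+b^2\ell)$, which proves the first inequality.

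*Upper bound on $T$.* A flagged index has $m_ie_i^2\ge b^2$ and $|\hat e_i|\le2|e_i|$. If $|e_i|\ge b$, it contributes at most $4e_i^2$. Otherwise it contributes at most $4b^2\mathbf 1\{m_ie_i^2\ge b^2\}$, and this indicator has mean at most $e_i^2/b^2$. By (5), $T\le8\|e\|^2+4b^2\ell$, which proves the second inequality.

Both events depend only on $e$, $b$ and the $m_i$, so they cover every admissible $\hat e$. ∎

### A.5 The reference and mixture certificates

**Lemma 4.** *With high probability, $w_0$ certifies $\tilde r$, $w_1$ certifies $\hat f$, and $|\bar z_i-\phi_i^\top r^\star|\le b_1/\sqrt{m_i}$ for all $i$. Moreover, for every $f\in[-V,V]^d$,*
$$w_1\le\widetilde O\Big(\sigma\sqrt{(1+\kappa(f))d/n}+\sqrt d\,\zeta(f)+\sqrt d\,(\sigma+HV)q\Big). \tag{10}$$

*Proof.* Let $F=\mathbf 1_{\mathcal T}\,x^\top(r^\star-\tilde r)$. Lemma 1 gives $F^2\le\sigma^2H\ell u/\lambda\le\sigma^2u$. By Lemma 2, $|\phi_\pi^\top(r^\star-\tilde r)|=|\widehat{\mathbb E}_\pi F|\le w_0$.

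*Corrected labels.* Condition on the data through Step 1. A corrected label of $\pi_i$ equals
$$z=\phi_i^\top r^\star+\big(\mathbb E_{\pi_i}F-\widehat{\mathbb E}_{\pi_i}F\big)+\big(F-\mathbb E_{\pi_i}F+\mathbf 1_{\mathcal T}\varepsilon\big).$$
By the first inequality in (7), the middle term has absolute value at most $2\sigma q$. Since $|F|\le\sigma$, the last term is conditionally centered and sub-Gaussian with variance proxy $2\sigma^2$. So with high probability, using $m_i\le n$,
$$|\bar z_i-\phi_i^\top r^\star|\le\sigma\sqrt{\ell/m_i}+2\sigma q\le b_1/\sqrt{m_i}.$$
Proposition 1 with $v=r^\star-\hat f$ shows that $w_1$ certifies $\hat f$.

*Size of the certificate.* We follow the usual analysis of penalized least squares (Bunea et al., 2007). Write $\mathbf z=\mu+\xi$, where $\mu$ is the conditional mean. For $I\subseteq\mathcal D$, let $\xi^I$ be the projection of $\xi$ onto the span of $\{\Phi f:f\in I\}$. The unit sphere of this span has a $1/2$-net of at most $5^{|I|}$ points, and $\sum_I(2|\mathcal D|)^{-|I|}\le2$. A union bound therefore gives, with high probability and for all $I$,
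$$\|\xi^I\|^2\le c\sigma^2\big(|I|\log(2|\mathcal D|)+\ell\big).$$
Set $c_3=4c$. For $f$ with $\kappa(f)<\infty$, optimality of $\hat f$ gives
$$\|\Phi\hat f-\mu\|^2\le\|\Phi f-\mu\|^2+2\xi^\top\Phi(\hat f-f)+c_3\sigma^2\big(\kappa(f)-\kappa(\hat f)\big).$$
Let $I$ be the union of smallest supports of $f$ and $\hat f$. The cross term is at most
$$4\|\xi^I\|^2+\tfrac12\|\Phi\hat f-\mu\|^2+\tfrac12\|\Phi f-\mu\|^2.$$
The terms in $\kappa(\hat f)$ cancel, leaving
$$\|\Phi\hat f-\mu\|^2\le3\|\Phi f-\mu\|^2+4c_3\sigma^2(\kappa(f)+\ell).$$
We have $\|\mu-\Phi r^\star\|\le2\sigma q\sqrt n$, and (6) gives $|\phi_i^\top(f-r^\star)|\le2\zeta(f)+4HVq$. Consequently
$$\|\Phi(\hat f-r^\star)\|=O\Big(\sigma\sqrt{\kappa(f)+\ell}+\sqrt n\,\big(\zeta(f)+(\sigma+HV)q\big)\Big).$$
The upper bound in Proposition 1 now yields (10). ∎

**Lemma 5.** *With high probability, $w_2$ certifies $r^{\mathrm{loc}}$. This does not require Assumption 2.*

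*Proof.* Put $v=(r^\star-\bar f)_{\widehat U^c}$. Both $v$ and $b_2$ are fixed before the $m_i$ are drawn, and
$$\hat e_i-\phi_i^\top v=(\bar z_i-\phi_i^\top r^\star)-(\phi_i)_{\widehat U}^\top(r^{(i)}-r^\star).$$
The set $\widehat U$ uses only the first probe, so Lemma 1 applies to $a=(\phi_i)_{\widehat U}$. When (1) holds, Lemmas 1 and 4 bound the right side in absolute value by $b_2/\sqrt{m_i}$. Proposition 1 then controls the error off $\widehat U$. Lemma 1, applied to each coordinate of $r^{(0)}$, controls the error on $\widehat U$. When (1) fails, $w_2=\infty$ and there is nothing to prove. ∎

### A.6 Completion of the proof of Theorem 1

Let $J^\star=\max_\Pi J$ and $\bar w=w+w_P$. Suppose a maximizer $\pi^\star$ is active. By Lemmas 3–5, the selected table $r$ satisfies
$$\phi_\pi^\top r\le J^\star-\Delta(\pi)/2+\bar w\quad\text{for all active }\pi,\qquad \phi_{\pi^\star}^\top r\ge J^\star-\bar w.$$
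Thus $\pi^\star$ survives. Every survivor has score at least $J^\star-3\bar w$, and hence $\Delta(\pi)\le8\bar w$. By induction this holds in every phase.

The first phase costs $O(Vd\ell)$. All probes together cost $O(V\sqrt{dK})$. Apart from its probes, the phase that follows a completed phase of size $n$ costs $O(n\ell\,\bar w)$.

There are $O(\log K)$ completed phases, each with $n\le K$. For each of them,
$$nq=\widetilde O((S+H)d),\qquad nw_P=\widetilde O(R_P),\qquad nw_0=\widetilde O(\sigma\sqrt{Hdn}).$$
Using $w\le w_0$ proves (2). Using $w\le w_1$ and (10) proves (3). ∎

### A.7 Proof of Theorem 2

We use one result of Anonymous (2026, equation (49)). Under Assumption 2, for episodes generated by predictably chosen policies, with probability at least $1-\delta'$ every prefix of the sequence satisfies
$$\sum xx^\top\succeq\frac p2\operatorname{diag}\Big(\sum x\Big)-5H^2\log(d/\delta')\,I. \tag{11}$$
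Take $\delta'=de^{-\ell/5}$, so that the last term is $H^2\ell I$. All count vectors and all $\phi_\pi$ are supported on reachable pairs, so we restrict every vector and matrix to those pairs.

Define
$$\nu=Hnq+\frac{4H^2\ell}{p}+\frac{64\sigma^2\ell}{p\gamma^2},\qquad n_0=d\,(c_1\ell\nu/\rho)^2.$$
Neither quantity depends on $n$. By Section A.6, it suffices to bound $nw$ by the right side of (4).

If $n<n_0$, then $nw_0=\widetilde O(\sigma d\sqrt H\,\nu/\rho)=\widetilde O(B)$. If $\beta>\sigma/\sqrt n$, then $nw_0=\widetilde O(\sqrt{Hd}\,\beta n)$. So assume $n\ge n_0$ and $\beta\le\sigma/\sqrt n$. In particular $n\ge\nu$, which gives $Hq\le1$ and $\sigma/\sqrt n\le\gamma/8$.

*The probes visit every reachable pair often.* Let $N'(j)$ be the count in either probe. Apply Lemma 2 to a policy that visits $j$ with probability at least $\rho$:
$$\rho\min\{1,\lambda/N'(j)\}\le c_1\lambda d\ell/n'\le\rho\lambda/\nu.$$
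Since $\nu>\lambda$, this forces $N'(j)\ge\nu$.

*The selection is correct.* By (11), $\Lambda'\succeq(p\nu/4)I$. Lemma 1 then gives
$$|r'_j-r^\star_j|\le\sigma\sqrt{\ell(\Lambda'^{-1})_{jj}}\le\gamma/4.$$
A surrogate value with error at most $\beta$ lies within the threshold that defines $\widehat U$. A value with error at least $\gamma$ is at distance at least $3\gamma/4$ from $r'_j$, while the threshold is at most $3\gamma/8$. Hence $\widehat U=U$, and $|\bar f_j-r_j^\star|\le\beta$ off $U$. By (6), $\widehat D\le2D+2Hq\le2D+2$.

*The check (1) succeeds.* Let $N^{(i)}(j)$ count the visits to $j$ in the replays of $\pi_i$. Inequality (6) gives $\mathbb E_{\pi_i}x(j)\ge\phi_i(j)/2-Hq$. With (5), $m_i\le n$ and $nq\ge2\ell$, this yields
$$N^{(i)}(j)\ge m_i\phi_i(j)/4-Hnq.$$
The second probe adds at least $\nu$ visits to each pair, so (11) gives $\Gamma_i\succeq(pm_i/8)\operatorname{diag}(\phi_i)$. For every vector $a$, Cauchy–Schwarz then gives
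$$\big((\phi_i)_U^\top a\big)^2\le\widehat D\sum_j\phi_i(j)a_j^2\le\frac{8\widehat D}{pm_i}\,a^\top\Gamma_ia.$$
This is equivalent to (1).

*The certificate is small.* In the same way, $\Gamma_0\succeq(p/2)\operatorname{diag}(N)$. Lemma 2 gives $\sum_j\phi_\pi(j)/N(j)\le q/\lambda$, where the sum is over the support of $\phi_\pi$. By Cauchy–Schwarz, the second term of $w_2$ is at most $\sigma\sqrt{2\ell\widehat Dq/(p\lambda)}$.

The vector $v$ of Lemma 5 has $\|\Phi v\|\le\sqrt n\,H\beta$. Proposition 1 therefore gives
$$nw_2=\widetilde O\Big(\sigma\sqrt{(1+D)dn/p}+H\sqrt d\,\beta n+\sigma(S+H)d^{3/2}\Big).$$
The last term is at most $B$, which proves (4). ∎

### A.8 Proof of Theorem 3

We combine the multi-task bandit of Lattimore & Szepesvári (2020, Section 24.3) with the tree construction of Domingues et al. (2021).

Place $k$ complete binary trees in series, each of depth $t=\lfloor\log_2(S/(4k))\rfloor$, and start at the first root. Every action stays in place with probability $1/2$ and otherwise advances. At an internal node, the first action advances to the left child and all other actions to the right child. From a leaf, the process advances to the next root, or to an absorbing state after the last tree.

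The trees use at most $S/2$ states, and all other states are absorbing. Each tree has $W=2^tA$ leaf pairs, where $W\ge4$ and $d/(8k)\le W\le d$.

The time needed to cross all trees has a law that does not depend on the policy. Its mean is $2k(t+1)\le H/8$, so it is at most $H/2$ with probability at least $3/4$. This gives $\rho\ge3/4$. The time $T_c$ spent at the leaves of tree $c$ is dominated by a geometric variable, so $\mathbb ET_c\le2$ and $\mathbb ET_c^2\le6$.

Both parts use the following consequence of the Pinsker and Jensen inequalities. If $Z_a\ge0$, $\sum_{a=1}^WZ_a\le K$ and $W^{-1}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le1/8$, then
$$\frac1W\sum_a\mathbb E_aZ_a\le\frac KW+\frac K4\le\frac K2. \tag{12}$$

*Part 1.* Let $U$ be the set of all leaf pairs. In each tree, choose one leaf pair uniformly and independently, and give it reward $\epsilon=(\sigma/5)\sqrt{W/K}\le V/H$. All other rewards are zero. A stationary policy that routes to the rewarded pairs collects $\epsilon T_c$ in each tree $c$, which is optimal.

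Fix a tree $c$ and the choices in the other trees. Let $\mathbb P_a$ be the law of the interaction when pair $a$ is rewarded in tree $c$, and $\mathbb P_0$ its law when no pair there is rewarded. Let $Z_a$ count the episodes whose first leaf pair in tree $c$ is $a$. Under $\mathbb P_a$, this tree contributes expected regret at least $\epsilon(3K/4-\mathbb E_aZ_a)$.

Each episode adds $\epsilon^2\mathbb E_0[x(a)^2]/(2\sigma^2)$ to the divergence, and $\sum_ax(a)^2\le T_c^2$. The average divergence is therefore at most $3K\epsilon^2/(W\sigma^2)=3/25$. By (12), each tree contributes at least $\epsilon K/4$ on average. The total is $k\epsilon K/4=\Omega(\sigma\sqrt{kdK})$.

*Part 2.* Use the construction with $k=1$. On leaving a leaf, the process enters a good or a bad absorbing state with equal probability. For one leaf pair $a$, the good state instead has probability $1/2+\epsilon$, where $\epsilon=\sqrt{W/K}/6\le1/6$. The reward is $V/H$ at the good state and zero elsewhere, so labels reveal nothing beyond the trajectory.

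Let $Z_a$ count the episodes that exit through $a$. The optimal policy always exits through $a$, and an exit by time $H/2$ through any other pair loses at least $\epsilon V/2$. The expected regret is thus at least $(\epsilon V/2)(3K/4-\mathbb E_aZ_a)$.

Let $\mathbb P_0$ be the law with no special pair. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\epsilon^2\mathbb E_0Z_a$, and the average of these divergences is at most $1/9$. By (12), the average regret is at least $\epsilon VK/8=\Omega(V\sqrt{dK})$. ∎
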